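# Does an Experiment Need a Perfect Measurement? Long-Term Treatment Effects from Two Noisy Measurements under Rank Similarity and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawato (2026) shows that a short-term experiment can remove confounding from observational data on a long-term outcome if it measures the confounding characteristic without error and if a coarse measurement shared by the two samples is excluded from selection. We drop both requirements. We assume that a latent characteristic makes each potential outcome independent of the treatment and the shared measurement, that the two measurements have independent errors, that the shared measurement is rank similar across arms, and that the detailed measurement and the outcome are complete for the characteristic. The distribution of a long-term potential outcome is then identified whenever two observable linear equations have a solution. For a finitely valued characteristic that affects the outcome mean, and under positivity conditions, solvability is also necessary, even with a perfect measurement. When all variables are discrete, we find the exact numbers of levels for which the average effect is identified almost everywhere in the parameter space. For a continuous characteristic, a second formula covers a topologically generic set of selection rules, provided that the shared measurement is continuous and complete, a joint density exists, and an imputation equation is solvable. Rules that exclude the shared measurement are exceptions. If exclusion and a relevance condition are imposed and the data fit the model with a perfect measurement, we obtain the sharp identified interval. Under monotonicity restrictions, its ends for each potential outcome mean are Kawato's estimand and the experimental selection correction. For finite-dimensional imputation functions that satisfy a rank condition, we give a closed-form estimator that is asymptotically normal at the parametric rate.

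## 1 Introduction

The effect of class size on adult earnings appears many years after the treatment. Administrative records contain such outcomes, but the treatment in these records is confounded. An experiment removes confounding but usually ends too early. Kawato (2026) asks what the experiment should measure so that the two sources together identify the long-term effect. In that design, the observational data record the treatment $T$, a coarse measurement $M$ such as a routine test score, and the long-term outcome $Y$. The experiment records $T$, the same $M$, and a detailed measurement $S$ such as a longer assessment.

Two requirements of this design are hard to meet. First, $S$ must be the confounder itself, whereas every assessment measures ability with error. Second, $M$ must carry no information about selection given the confounder. This fails when schools place students by their scores, or when a transitory shock both prompts enrollment in training and persists in the employment record. Kawato leaves the failure of the second requirement as an open problem of partial identification.

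This paper gives conditions under which the failure of the second requirement repairs the failure of the first. When selection depends on the shared measurement, the same two samples can point identify the effect although neither sample records the confounder and neither error distribution is known.

Let $U$ be the latent characteristic. Given $U$, we assume that the two measurements are independent and that each potential outcome is independent of the treatment and the shared measurement. We also assume rank similarity, so that the rank $V$ of the shared measurement, computed from the experiment, has the same meaning in both arms. Consider a weight $\omega(V)$ with

$$
\mathbb E[\omega(V)\mid S,T,\ \text{experiment}]=1,\qquad
\mathbb E[\omega(V)\mid Y,\ T=0,\ \text{observational data}]=0. \tag{1.1}
$$

Each equation involves only one sample. If the detailed measurement and the outcome are complete for $U$, the first equation says that the weight has mean one at every value of $U$, and the second says that the untreated units contribute nothing to this mean. The weighted treated units therefore represent the whole population, and $\mathbb E[Y(1)]=\mathbb E[T\omega(V)Y]$ (Theorem 2.1). For a finitely valued characteristic that affects the outcome mean, and under positivity conditions, this mean is not identified when (1.1) has no solution, even if $S=U$ (Theorem 2.2).

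Suppose that $U$, $M$, $S$, and $Y$ take $J$, $L$, $K_S$, and $K_Y$ values, each at least two. Under the independence and rank similarity assumptions, the average effect is identified at almost every parameter value if

$$
J\le\min\{L/2,\ K_Y,\ 2K_S-1\}, \tag{1.2}
$$

and at almost none otherwise (Theorem 2.4). For a continuous characteristic, we give a second formula that imputes the missing potential outcome. It requires an imputation equation to be solvable and a condition on selection. That condition holds for a topologically generic selection rule when $V$ is continuous, is complete for $U$, and has a joint density with $U$ (Theorem 2.3).

The condition on selection always fails under Kawato's exclusion restriction. We therefore also ask what that restriction identifies when $S$ may be noisy. Under a relevance condition, and when the data fit the model with a perfect measurement, we find the sharp identified set (Theorem 4.1). It is an interval that contains Kawato's estimand, which treats $S$ as perfect, and the estimand of Athey, Chetty, and Imbens (2025), which treats $M$ as perfect. Under monotonicity restrictions, these are the two ends for each potential outcome mean.

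Under our assumptions, the advice to the designer of an experiment is as follows.

1. Collect a shared measurement that predicts selection beyond the characteristic and has at least twice as many levels.
2. Add a detailed measurement that is complete for the characteristic and whose error is independent of the error in the shared measurement. It need not be accurate.
3. Check whether (1.1) and its counterpart for the other arm can be solved.

These gains have a price, and our model does not nest Kawato's. We add rank similarity and completeness of the outcome, and we exclude the shared measurement from the distribution of the outcome rather than only from its mean. Identification also becomes weak as selection approaches the exclusion restriction (Remark 2.1).

### 1.1 Related literature

This paper builds on Kawato (2026) and Athey, Chetty, and Imbens (2025). Ghassami et al. (2022) and Imbens et al. (2022) allow latent confounders in long-term data combination. Their proxy methods use several proxies or short-term outcomes in the observational sample, whereas ours uses one.

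With a single proxy, Kuroki and Pearl (2014) and Vollmer, Pfister, and Weichwald (2026) identify causal effects when the error mechanism is known and the proxy is independent of the treatment given the confounder. We use neither condition. Proximal causal inference allows unknown errors and lets one proxy affect the treatment (Miao, Geng, and Tchetgen Tchetgen, 2018; Cui et al., 2024). Its equations use the joint distribution of both proxies and the confounded treatment, which neither of our samples records. Methods based on three measurements, such as Deaner (2022), also observe them jointly. Our weights and imputation functions adapt proximal bridge functions to separate samples. Our joint completeness condition is the relevance condition of Tien (2022), who observes both proxies with the treatment and the outcome.

Several other ideas are borrowed. Rank similarity is due to Chernozhukov and Hansen (2005). Vuong and Xu (2017) and Han and Xu (2023) use a valid instrument to link the two potential outcomes. Here $M$ is not a valid instrument, and the experiment reveals which of its features are unrelated to the confounder. Yang, Wang, and Ding (2019) use completeness of the outcome for missing confounders. Andrews (2017) studies genericity of completeness, and Severini and Tripathi (2012) study range conditions for functionals of inverse problems.

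Concerning the bounds, Wacholder, Armstrong, and Hartge (1993) note that an imperfect reference measurement can lead to overcorrection. Black, Berger, and Scott (2000) bracket a regression coefficient with two noisy measurements, and Ogburn and VanderWeele (2013) sign the bias from adjusting for a noisy confounder. Our identified set leads to the disclosure problem of Rayo and Segal (2010), which Kramkov and Xu (2022) study as a martingale transport problem.

### 1.2 Outline

Section 2 treats identification, Section 3 estimation, and Section 4 the bounds under the exclusion restriction. Section 5 concludes. All proofs are in the appendices.

## 2 Identification with an imperfect detailed measurement

Sections 2.1 and 2.2 describe the model. Section 2.3 gives the identifying formulas and a converse, and Section 2.4 describes the selection rules to which the formulas apply.

### 2.1 Setting

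For $t\in\{0,1\}$, let $U(t)$, $S(t)$, $M(t)$, and $Y(t)$ be the potential characteristic, detailed measurement, shared measurement, and long-term outcome. They take values in standard Borel spaces, and $Y(t)$ is real and square integrable. Kawato's setting has $S(t)=U(t)$.

The experiment records $(T,S,M)$, and the observational sample records $(T,M,Y)$. The symbols $\mathbb E$ and $P$ refer to the observational population, and $\mathbb E_E$ refers to the experiment. The targets are

$$
\theta_t=\mathbb E[Y(t)],\qquad \tau=\theta_1-\theta_0 .
$$

We suppress pretreatment covariates. If they take finitely many values, the results apply within each cell.

A *structure* is a joint distribution of $T$ and all potential values in the observational population. A target is identified in a model if all structures of the model that generate the given distributions of the two samples give it the same value.

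### 2.2 Identification assumptions

**Assumption 2.1 (Consistency and validity of the experiment).** The recorded variables equal their potential values at $T$. The experiment assigns arm $t$ with probability $e_t>0$, and the distribution of $(S,M)$ in this arm is that of $(S(t),M(t))$ in the observational population.

This is the joint content of Kawato's consistency, randomization, and transportability assumptions.

**Assumption 2.2 (Latent characteristic).** For each $t$,

1. $Y(t)\perp(T,M(t))\mid U(t)$;
2. $S(t)\perp M(t)\mid U(t)$;
3. $P(T=t\mid U(t))$ is bounded away from zero.

Condition (1) combines latent unconfoundedness with an exclusion restriction for the outcome. Condition (2) allows nonclassical errors of any size. The dependence of selection on $M(t)$ is unrestricted.

**Assumption 2.3 (Rank similarity).** There are maps $r_0,r_1$, determined by the distribution of the experimental data and one-to-one on sets of probability one, such that $V(t)=r_t(M(t))$ satisfies
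$$
(U(0),V(0),T)\overset{d}{=}(U(1),V(1),T).
$$

For a continuous scalar measurement, $r_t$ is the distribution function of $M$ in experimental arm $t$. The assumption then holds if $U(0)=U(1)$ and $M(1)$ is a strictly increasing function of $M(0)$, as in both of Kawato's simulation designs. For a common characteristic and a pretreatment measurement of any dimension, it holds with $V=M$.

Write $U=U(T)$ and $V=r_T(M)$. The triple $(U,V,T)$ has the common distribution in Assumption 2.3, and $V$ is observable in both samples. We call $\pi(u,v)=P(T=1\mid U=u,V=v)$ the selection rule.

**Assumption 2.4 (Completeness).** Let $c(U)$ be square integrable.

1. If $\mathbb E[c(U(t))\mid S(t)]=0$ for both $t$, then $c(U)=0$.
2. If $\mathbb E[c(U(t))\mid Y(t)]=0$ for some $t$, then $c(U)=0$.

For a finitely valued characteristic, condition (2) says that its values have linearly independent outcome distributions. A binary outcome thus allows two values, and a continuous outcome can allow any number.

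Define
$$
Q_tb(u)=\mathbb E[b(Y(t))\mid U(t)=u],\qquad
Rg(u)=\sum_t e_t\,\mathbb E[g(S(t),t)\mid U(t)=u],
$$
and let $\mu_t(u)=\mathbb E[Y(t)\mid U(t)=u]$. By Assumptions 2.1–2.3, square-integrable functions $\varphi,b,g$ satisfy

$$
\begin{aligned}
\mathbb E[\mathbf 1\{T=t\}\varphi(V)b(Y)]&=\mathbb E[\mathbf 1\{T=t\}\varphi(V)\,Q_tb(U)],\\
\mathbb E_E[\varphi(V)g(S,T)]&=\mathbb E[\varphi(V)\,Rg(U)].
\end{aligned}\tag{2.1}
$$

### 2.3 Identification result

Fix an arm $t$. The *weight equations* for a function $\omega$ are

$$
\mathbb E_E[\omega(V)\mid S,T]=1,\qquad \mathbb E[\omega(V)\mid Y,\ T=1-t]=0. \tag{2.2}
$$

The *imputation equation* for a pair $(g,h)$ is

$$
\mathbb E\bigl[\mathbf 1\{T=t\}Y+\mathbf 1\{T\ne t\}h(Y)\mid V\bigr]=\mathbb E_E[g(S,T)\mid V]. \tag{2.3}
$$

Both involve only observable distributions, and solutions are required to be square integrable. By (2.1), any square-integrable pair with $Rg=\mu_t=Q_{1-t}h$ solves (2.3). For such a pair, $g(S,T)$ and $h(Y(1-t))$ both impute $Y(t)$ without bias given the characteristic.

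We say that $V$ *separates arm $t$* if all square-integrable $c_0(U),c_1(U)$ satisfy

$$
\mathbb E[c_T(U)\mid V]=0\quad\Longrightarrow\quad \mathbb E[c_t(U)]=0. \tag{2.4}
$$

We call $V$ *jointly complete* if the left side implies $c_0=c_1=0$. Joint completeness implies separation of both arms.

**Theorem 2.1 (Identification).** *Suppose that Assumptions 2.1–2.3 hold.*

1. *If Assumption 2.4 holds and $\omega$ solves (2.2), then for every square-integrable $b(Y(t))$,*
$$
\mathbb E[b(Y(t))]=\mathbb E[\mathbf 1\{T=t\}\,\omega(V)\,b(Y)]. \tag{2.5}
$$
*Hence the distribution of $Y(t)$ is identified in the model of Assumptions 2.1–2.4.*
2. *If $V$ separates arm $t$ and $(g,h)$ solves (2.3), then $\theta_t=\mathbb E_E[g(S,T)]$. Hence $\theta_t$ is identified in the model of Assumptions 2.1–2.3 and (2.4).*
3. *If Assumption 2.4 holds and $U$ takes finitely many values, then (2.3) has a solution, and (2.2) has a solution if and only if $V$ separates arm $t$.*

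The solutions need not be unique, and the proof recovers neither the distribution of $U$ nor the error distributions. The next theorem shows that a better detailed measurement cannot replace separation.

**Theorem 2.2 (Necessity of separation).** *Suppose that Assumptions 2.1–2.3 hold and that, for some $\delta>0$,*

1. *$\delta\le\pi\le1-\delta$;*
2. *$(U,V)$ has a density $f\ge\delta$ with respect to the product of its marginal distributions;*
3. *$P(Y(j)\in\cdot\mid U(j))\ge\delta\,P(Y(j)\in\cdot)$ for $j=0,1$.*

*If $\mu_t$ is not constant and (2.4) fails for some bounded $c_0,c_1$, then another structure generates the same two samples and has a different $\theta_t$. It has the same distribution of $(U(j),S(j),M(j))$ for each $j$. It satisfies Assumptions 2.1–2.3, and it satisfies Assumption 2.4 if the original structure does.*

Suppose that $U$ is finitely valued, $\mu_t$ is not constant, and conditions (1)–(3) of Theorem 2.2 hold. The two theorems then show that $\theta_t$ is identified in the model of Assumptions 2.1–2.4 *if and only if* the weight equations have a solution.

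### 2.4 Selection rules that identify the effect

Separation requires selection to depend on the shared measurement. Indeed, if $\pi(u,v)=\pi(u)$, then $c_1=1-\pi$ and $c_0=-\pi$ violate (2.4) for both arms. The next two theorems give conditions under which such failures are exceptional.

**Theorem 2.3 (Generic selection rules).** *Fix a distribution of $(U,V)$ that has a density with respect to the product of its marginal distributions. Suppose that $V$ has no atoms and that $\mathbb E[c(U)\mid V]=0$ implies $c(U)=0$ for square-integrable $c$. Consider the selection rules that are bounded away from zero and one, with the essential supremum norm. The rules for which $V$ is jointly complete form a dense countable intersection of open sets. If $U$ takes finitely many values, they form an open dense set.*

The completeness hypothesis here is Kawato's Assumption 2.8 for the latent characteristic.

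For the discrete case, let $U$, $V=M$, $S$, and $Y$ take $J$, $L$, $K_S$, and $K_Y$ values, each at least two. The parameter consists of the probabilities of $(T,U,V)$ and the conditional probabilities of $S(t)$ and of $Y(t)$ given $U(t)$ for both $t$. We put Lebesgue measure on this product of simplices.

**Theorem 2.4 (Numbers of levels).** *In the model of Assumptions 2.1–2.3 with these numbers of values, $\tau$ is identified at almost every parameter if*
$$
J\le\min\{L/2,\ K_Y,\ 2K_S-1\},
$$
*and at almost no parameter otherwise. If Assumption 2.3 is removed from the model, $\tau$ is identified at almost none of these parameters, whatever the numbers of values.*

**Example 2.1 (Measurement error models).** The following claims are verified in Appendix A.5.

(a) In Kawato's discrete simulation design, $U_1$ is uniform on $\{-1,0,1\}$, $U_2$ and $U_3$ are uniform on $[-1,1]$, and the three are independent. Up to constants that depend on the arm, $M(t)=U_1+U_2$ and $Y(t)=5U_1+5U_3$. Add to $S(t)$ an independent error with any distribution, and let the selection probability be $0.5+0.25U_1+\gamma U_2$. For every $0<|\gamma|<0.25$, Assumptions 2.1–2.4 hold and the weight equations have solutions for both arms.

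(b) Let $U$ be real and bounded. Let $V$ be a one-to-one function of $X=U+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon$ is standard normal and independent of $U$. Suppose that the selection probability is $\Lambda(a(U)+\gamma X)$, with $\Lambda$ the logistic function and $a$ bounded and strictly monotone. Then $V$ is jointly complete for every $\gamma\ne0$. The imputation equation is solvable if, for example, $S(t)$ is square integrable and the conditional means of $S(t)$ and $Y(t)$ are nonconstant affine functions of $U$ for both $t$.

(c) Weights can also exist for a continuous characteristic. Let $V=(M_1,M_2)$ with $M_k=U+\varepsilon_k$ and $U$ bounded. The errors are independent of $U$ and of each other, with a common bounded symmetric distribution of variance $\sigma^2>0$. If the selection probability is $\alpha+\beta U+\gamma\varepsilon_1$ with $\gamma\ne0$, then under Assumptions 2.1–2.3 the weight equations for $t=1$ are solved by
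$$
\omega=1+\frac{(M_1-M_2)\{1-\alpha-\beta(M_1+M_2)/2\}}{\gamma\sigma^2}.
$$

The researcher does not need to know any of these functional forms.

**Remark 2.1 (Weak dependence on the shared measurement).** Under Theorem 2.1(1), equation (A.1) below gives
$$
\mathbb E\bigl[\{P(T=t\mid U,V)-P(T=t\mid U)\}\,\omega(V)\bigr]=P(T\ne t).
$$
By the Cauchy–Schwarz inequality, $\mathbb E[\omega(V)^2]\ge P(T\ne t)^2/\mathbb E[\operatorname{Var}(\pi(U,V)\mid U)]$. The weights are therefore large when the exclusion restriction almost holds, as with a weak instrument.

## 3 Estimation and inference

This section turns the imputation equation into a two-sample instrumental variable estimator. We treat a continuous scalar $M$, with $r_t=F_t$ its distribution function in experimental arm $t$.

### 3.1 Estimator

Choose square-integrable vectors $d(S,T)$ and $b_t(Y)$, and a vector $\varphi$ of twice continuously differentiable functions on $[0,1]$. Define

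$$
G_t=\Bigl(\mathbb E_E[\varphi(V)d(S,T)^\top],\ -\mathbb E[\mathbf 1\{T\ne t\}\varphi(V)b_t(Y)^\top]\Bigr),
\qquad q_t=\mathbb E[\mathbf 1\{T=t\}\varphi(V)Y].
$$

**Assumption 3.1 (Sampling).** The data are two independent random samples of sizes $n_E$ and $n_O$. With $N=n_E+n_O$, $n_E/N\to\rho\in(0,1)$.

**Assumption 3.2 (Finite-dimensional imputation).** For each $t$, there are functions $g_t=d^\top\gamma_t$ and $h_t=b_t^\top\eta_t$ with $Rg_t=\mu_t=Q_{1-t}h_t$, and $G_t$ has full column rank.

Suppose that $U$ takes $J$ values, Assumption 2.4 holds, and $V$ is jointly complete. Then Assumption 3.2 holds for suitable $J$-dimensional $d$ and $b_t$ when $\varphi$ lists the monomials up to a sufficiently high degree (Appendix B.1). For a continuous characteristic, it restricts the imputation functions but not the form of the selection rule.

By (2.1), $\beta_t=(\gamma_t^\top,\eta_t^\top)^\top$ satisfies $G_t\beta_t=q_t$, and $\theta_t=\mathbb E_E[d]^\top\gamma_t$. Let $\widehat F_t$ be the empirical distribution function of $M$ in experimental arm $t$. Form $\widehat G_t$ and $\widehat q_t$ from sample means, with $\widehat V=\widehat F_T(M)$ in place of $V$. The estimator is

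$$
\widehat\beta_t=(\widehat G_t^\top\widehat G_t)^{-1}\widehat G_t^\top\widehat q_t,\qquad
\widehat\tau=\widehat{\mathbb E}_E[d]^\top(\widehat\gamma_1-\widehat\gamma_0). \tag{3.1}
$$

### 3.2 Asymptotic normality

Let $\widetilde Y_t=\mathbf 1\{T=t\}Y+\mathbf 1\{T\ne t\}h_t(Y)$ and
$$
w_t(v)=(\mathbb E_E[d]^\top,0)\,(G_t^\top G_t)^{-1}G_t^\top\varphi(v).
$$
Estimating the ranks contributes the term

$$
\begin{aligned}
k_t(j,v)={}&e_j^{-1}\,\mathbb E\bigl[\mathbf 1\{T=j\}\,w_t'(V)\,\widetilde Y_t\,(\mathbf 1\{v\le V\}-V)\bigr]\\
&-e_j^{-1}\,\mathbb E_E\bigl[\mathbf 1\{T=j\}\,w_t'(V)\,g_t(S,T)\,(\mathbf 1\{v\le V\}-V)\bigr].
\end{aligned}
$$

Set $\psi_{O,t}=w_t(V)\widetilde Y_t$ and $\psi_{E,t}=\{1-w_t(V)\}g_t(S,T)+k_t(T,V)$.

**Theorem 3.1 (Asymptotic distribution).** *Under Assumptions 2.1–2.3, 3.1, and 3.2, $\sqrt N(\widehat\tau-\tau)\Rightarrow\mathcal N(0,\Sigma^2)$, where*
$$
\Sigma^2=\frac{\operatorname{Var}_E(\psi_{E,1}-\psi_{E,0})}{\rho}+\frac{\operatorname{Var}(\psi_{O,1}-\psi_{O,0})}{1-\rho}.
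$$
*The sample analogue of $\Sigma^2$ is consistent.*

When $\Sigma^2>0$, the usual normal intervals are asymptotically valid at each fixed structure. In view of Remark 2.1, we do not claim uniform validity near the exclusion restriction.

## 4 Partial identification under the exclusion restriction for selection

This section keeps Kawato's exclusion restriction and allows the detailed measurement to be noisy. It does not use Assumptions 2.3 and 2.4.

**Assumption 4.1 (Exclusion restriction for selection).** For each $t$, $P(T=t\mid U(t),M(t))=\pi_t(U(t))$.

**Assumption 4.2 (Relevance).** For each $t$, both $\pi_t(U(t))$ and $\pi_t(U(t))\mu_t(U(t))$ are conditional means, given $U(t)$, of square-integrable functions of $S(t)$.

Assumption 4.2 holds if $S(t)=U(t)$. It also holds if $U(t)$ is finitely valued and $S(t)$ is complete for it. The next assumption concerns only the observable distributions, and it says that they give no warning of error in $S$.

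**Assumption 4.3 (The data fit a perfect measurement).** Some structure with $U(t)=S(t)$ satisfies Assumptions 2.1, 2.2, and 4.1 and generates the two samples. For each $t$, a square-integrable function of $S(t)$ with conditional mean zero given $M(t)$ is zero.

Let $\widetilde\pi_t(s)$ and $\widetilde\mu_t(s)$ be the selection probability and the outcome mean of this structure. They are the functions recovered by Theorem 2.1 of Kawato (2026).

Let $(S,M)$ have its distribution in experimental arm $t$. A *refinement* is a random element $Z$, jointly distributed with $(S,M)$, of which $M$ is a function. Writing $\mathbb E_t$ for expectation under this joint distribution, define

$$
\theta_t(Z)=\mathbb E_t\!\left[\frac{\mathbb E_t[\widetilde\pi_t(S)\widetilde\mu_t(S)\mid Z]}{\mathbb E_t[\widetilde\pi_t(S)\mid Z]}\right]. \tag{4.1}
$$

The refinement $Z=(S,M)$ gives Kawato's estimand, which we denote by $\theta_t^S$. The refinement $Z=M$ gives $\theta_t^M$, the estimand of the experimental selection correction applied to $M$.

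Let $W=1/\widetilde\pi_t(S)$, and let a star denote the distribution reweighted by $\widetilde\pi_t(S)/P(T=t)$. Bayes' rule gives

$$
\theta_t(Z)=P(T=t)\,\mathbb E_t^*\bigl[\mathbb E_t^*[\widetilde\mu_t(S)\mid Z]\;\mathbb E_t^*[W\mid Z]\bigr]. \tag{4.2}
$$

**Theorem 4.1 (Sharp bounds).** *Suppose that Assumption 4.3 holds, and consider the model of Assumptions 2.1, 2.2, 4.1, and 4.2.*

1. *The identified set of $\theta_t$ is the set $\Theta_t$ of values of $\theta_t(Z)$ over all refinements. It is an interval that contains $\theta_t^S$ and $\theta_t^M$. The identified set of $\tau$ is $\{a-b:a\in\Theta_1,\ b\in\Theta_0\}$.*
2. *Every $\theta\in\Theta_t$ satisfies*
$$
\Bigl|\theta-\frac{\theta_t^S+\theta_t^M}{2}\Bigr|\le\frac{P(T=t)}2\,\mathbb E_t^*\bigl[\operatorname{sd}^*(\widetilde\mu_t(S)\mid M)\operatorname{sd}^*(W\mid M)\bigr].
$$
*If $S$ is binary, $\Theta_t$ is the segment between $\theta_t^S$ and $\theta_t^M$.*
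3. *Let $S'$ be an independent copy of $S$ given $M$. Then $\theta_t^S=\min\Theta_t$ if and only if*
$$
\{\widetilde\pi_t(S)-\widetilde\pi_t(S')\}\{\widetilde\mu_t(S)-\widetilde\mu_t(S')\}\ge0\quad\text{almost surely}. \tag{4.3}
$$
*If (4.3) holds and the model also imposes $\operatorname{Cov}(\pi_t(U(t)),\mu_t(U(t))\mid M(t))\ge0$, the identified set of $\theta_t$ is $[\theta_t^S,\theta_t^M]$. With both inequalities reversed, the same statements hold with $\max\Theta_t$ and $[\theta_t^M,\theta_t^S]$.*

Condition (4.3) can be checked from the two samples. The covariance restriction holds when selection and the outcome mean both increase in a scalar characteristic. Under both conditions, adjusting for $M$ corrects too little and Kawato's method corrects too much, in the weak sense.

Whatever the dimension of $U$, the ends of $\Theta_t$ solve a two-dimensional problem at each value of $M$. By (4.2), this problem optimizes the mean of a product of two posterior means, as in Rayo and Segal (2010).

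## 5 Conclusion

Under conditional independence, rank similarity, and completeness, a noisy detailed measurement identifies the long-term effect whenever the weight equations can be solved. Solvability requires the shared measurement to enter selection. In the discrete model it holds almost everywhere under the sharp condition (1.2). When the shared measurement is excluded from selection, the assumptions of Section 4 give an interval that contains both existing estimands.

For a continuous characteristic, a gap remains between separation and exact solvability of the weight or imputation equations. Nonparametric estimation in that case, and inference that is uniformly valid near the exclusion restriction, also remain open.

## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 2.1

(1) Let $c(U)=\mathbb E[\omega(V)\mid U]-1$. By Assumption 2.3, $c(U(j))=\mathbb E[\omega(V(j))\mid U(j)]-1$ for both $j$. For bounded $g$, Assumptions 2.1 and 2.2(2) and the first weight equation give
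$$
\mathbb E[c(U(j))g(S(j))]=\mathbb E_E[\{\omega(V)-1\}g(S)\mid T=j]=0 .
$$
Assumption 2.4(1) gives $c=0$.

Next let $\bar c(U)=\mathbb E[\mathbf 1\{T\ne t\}\omega(V)\mid U]$. For bounded $b$, (2.1) and the second weight equation give
$$
\mathbb E[\bar c(U)\,Q_{1-t}b(U)]=\mathbb E[\mathbf 1\{T\ne t\}\omega(V)b(Y)]=0 .
$$
Assumption 2.4(2) gives $\bar c=0$. Therefore
$$
\mathbb E[\omega(V)\mid U]=\mathbb E[\mathbf 1\{T=t\}\omega(V)\mid U]=1. \tag{A.1}
$$
By (2.1) and (A.1), the right side of (2.5) equals $\mathbb E[Q_tb(U)]=\mathbb E[b(Y(t))]$.

(2) Put $c_t=\mu_t-Rg$ and $c_{1-t}=Q_{1-t}h-Rg$. Both are square integrable, the second by Assumption 2.2(3). By (2.1), equation (2.3) states that $\mathbb E[c_T(U)\mid V]=0$. Separation gives $\theta_t=\mathbb E[Rg(U)]=\mathbb E_E[g(S,T)]$.

(3) By Assumption 2.4, no nonzero function of $U$ is orthogonal to the range of $R$ or to the range of $Q_{1-t}$. In finite dimensions both ranges therefore contain $\mu_t$, so (2.3) has a solution.

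If $\omega$ solves (2.2) and $\mathbb E[c_T(U)\mid V]=0$, then (A.1) gives $\mathbb E[c_t(U)]=\mathbb E[\omega(V)c_T(U)]=0$. Thus $V$ separates arm $t$.

Conversely, the vectors $(\mathbb E[\mathbf 1\{T=j,U=u\}\omega(V)])_{j,u}$ with $\omega$ bounded form a linear space. Its orthogonal complement consists of the pairs $(c_0,c_1)$ with $\mathbb E[c_T(U)\mid V]=0$. Separation says that $(\mathbf 1\{j=t\}P(U=u))_{j,u}$ is orthogonal to this complement, so it belongs to the space. The corresponding $\omega$ satisfies (A.1), which implies (2.2) by (2.1). $\square$

### A.2 Proof of Theorem 2.2

We change selection and the outcome distributions so that the changes cancel in the observational sample. Write $Q_j(u)$ for the distribution of $Y(j)$ given $U(j)=u$, and put $\pi_1=\pi$ and $\pi_0=1-\pi$.

Take bounded $c_0,c_1$ with $\mathbb E[c_T(U)\mid V]=0$ and $\mathbb E[c_t(U)]\ne0$. For a bounded $x(U)$ with mean zero, define
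$$
D_j(v)=\mathbb E[\pi_j(U,V)c_j(U)\mid V=v],\qquad \Delta_j=\mathbb E[x(U)Q_j(U)],\qquad \kappa_j=\mathbb E[x(U)c_j(U)].
$$
Then $D_0+D_1=0$. The signed measure $\Delta_j$ has total mass zero and satisfies $|\Delta_j|\le\|x\|_\infty P(Y(j)\in\cdot)$. With $\epsilon_j=\epsilon/(1+\epsilon\kappa_j)$, set
$$
\pi_j'(u,v)=\pi_j(u,v)+\epsilon\frac{x(u)D_j(v)}{f(u,v)},\qquad Q_j'(u)=Q_j(u)-\epsilon_jc_j(u)\Delta_j .
$$
For small $\epsilon$, conditions (1)–(3) make $Q_j'(u)$ a probability distribution and keep $\pi_j'\ge\delta/2$. Also $\pi_0'+\pi_1'=1$.

Draw $(U,V)$ from its original distribution, and set $U(j)=U$ and $M(j)=r_j^{-1}(V)$. Given $(U,V)$, draw $T$, $Y(j)$, and $S(j)$ independently from $\pi'$, $Q_j'(U)$, and the original distribution of $S(j)$ given $U(j)$. This structure satisfies Assumptions 2.1–2.3 and leaves the experiment unchanged.

For integrable $a$, $\mathbb E[a(U)/f(U,V)\mid V]=\mathbb E[a(U)]$. Hence
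$$
\mathbb E[\pi_j'Q_j'\mid V]-\mathbb E[\pi_jQ_j\mid V]=(-\epsilon_j+\epsilon-\epsilon\epsilon_j\kappa_j)\,D_j(V)\Delta_j=0,
$$
so the observational sample is unchanged as well. The means change by
$$
\theta_j'-\theta_j=-\epsilon_j\,\mathbb E[c_j(U)]\,\mathbb E[x(U)\mu_j(U)]. \tag{A.2}
$$
Since $\mu_t$ is not constant, some choice of $x$ makes (A.2) nonzero for $j=t$.

Finally, suppose that Assumption 2.4 holds originally. Its first part is unaffected. If $\mathbb E[c(U)Q_j'(U)]=0$, put $\lambda=\mathbb E[c(U)c_j(U)]$. Then $\mathbb E[(c-\epsilon_j\lambda x)Q_j]=0$, so $c=\epsilon_j\lambda x$. Multiplying by $c_j$ and taking means gives $\lambda=\epsilon_j\kappa_j\lambda$. Since $\epsilon_j\kappa_j\ne1$, we get $\lambda=0$ and $c=0$. $\square$

### A.3 Proof of Theorem 2.3

For bounded $\omega$, let
$$
\Phi_\pi\omega=\bigl(\mathbb E[\omega(V)\mid U],\ \mathbb E[\pi(U,V)\omega(V)\mid U]\bigr)\in L^2(U)\times L^2(U).
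$$
The inner product of $\Phi_\pi\omega$ with $(c_0,c_1-c_0)$ is $\mathbb E[\omega(V)c_T(U)]$. Thus $V$ is jointly complete exactly when $\Phi_\pi$ has dense range.

Take a dense sequence of pairs $(a_k,b_k)$ of bounded functions. Let $\mathcal O_{k,n}$ be the set of rules for which $\|\Phi_\pi\omega-(a_k,b_k)\|<1/n$ for some bounded $\omega$. Each $\mathcal O_{k,n}$ is open, and their intersection is the set of rules with dense range. The admissible rules form an open subset of a Banach space. By Baire's theorem, it suffices to show that each $\mathcal O_{k,n}$ is dense.

Fix $\pi$. By completeness, some bounded $\omega$ satisfies $\|\mathbb E[\omega\mid U]-a_k\|<1/n$. The function $x=b_k-\mathbb E[\pi\omega\mid U]$ is bounded. Since $V$ has no atoms, there is an orthonormal sequence $\zeta_i(V)$ with values in $\{-1,1\}$.

By Bessel's inequality and truncation, $\int\zeta_iH\,dP_V\to0$ for every integrable $H$. Because $(U,V)$ has a joint density, it follows that $\mathbb E[\zeta_i(V)B(U,V)\mid U]\to0$ almost surely for every bounded $B$. The convergence also holds in $L^2$ by dominated convergence.

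For small $\epsilon>0$, put
$$
\pi^{(i)}=\pi+\epsilon\,x(U)\zeta_i(V),\qquad \omega^{(i)}=\omega+\zeta_i/\epsilon .
$$
Then $\pi^{(i)}\omega^{(i)}=\pi\omega+x+\zeta_i(\pi/\epsilon+\epsilon x\omega)$, and therefore
$$
\Phi_{\pi^{(i)}}\omega^{(i)}\to(\mathbb E[\omega\mid U],\ b_k).
$$
Thus $\pi^{(i)}\in\mathcal O_{k,n}$ for large $i$, while $\|\pi^{(i)}-\pi\|_\infty\le\epsilon\|x\|_\infty$. This proves density.

If $U$ is finitely valued, dense range means that finitely many $\Phi_\pi\omega$ form a basis, which is an open condition on $\pi$. $\square$

### A.4 Proof of Theorem 2.4

We may assume that all probabilities in the given parameter are positive. Let $\alpha_t$ be the $J\times L$ matrix of $P(T=t,U=u,V=v)$, and let $\alpha$ stack $\alpha_0$ above $\alpha_1$. Let the rows of $Q_t$ and $R_t$ be the conditional distributions of $Y(t)$ and $S(t)$. The data are
$$
Q_t^\top\alpha_t\quad\text{and}\quad R_t^\top(\alpha_0+\alpha_1),\qquad t=0,1 .
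$$
With $p=(\alpha_0+\alpha_1)\mathbf 1$, the target is $\tau=p^\top(\mu_1-\mu_0)$. We use repeatedly that a nonzero polynomial vanishes only on a null set.

*Sufficiency.* The columns of $R_0$ and those of $R_1$ both sum to $\mathbf 1$, so $(R_0,R_1)$ has rank $\min\{J,2K_S-1\}$ almost everywhere. Under (1.2), it follows that almost everywhere $\alpha$ has rank $2J$ and each of $Q_0$, $Q_1$, and $(R_0,R_1)$ has rank $J$.

The stacked observational data matrix then has rank $2J$, and the stacked experimental data matrix has rank $J$. Every structure with $J$ values and the same data must have the same rank properties. It therefore satisfies Assumption 2.4 and joint completeness. Parts (1) and (3) of Theorem 2.1 identify $\tau$.

*Necessity.* For a nonzero vector $x$ with $\mathbf 1^\top x=0$, define
$$
\alpha_1'=(I+\epsilon x\mathbf 1^\top)\alpha_1,\qquad Q_1'=(I-\epsilon\mathbf 1x^\top)Q_1 . \tag{A.3}
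$$
For small $\epsilon$, all entries stay positive and the rows of $Q_1'$ sum to one. Moreover, $\mathbf 1^\top\alpha_1'=\mathbf 1^\top\alpha_1$ and $Q_1'^\top\alpha_1'=Q_1^\top\alpha_1$. There are three cases.

If $J>K_Y$, choose $x\ne0$ with $Q_0^\top x=0$, which implies $\mathbf 1^\top x=0$. Use (A.3) and set $\alpha_0'=\alpha_0+\alpha_1-\alpha_1'$. The data are unchanged, and $\tau$ changes by $-\epsilon x^\top\mu_1$.

If $J>2K_S-1$, choose $x\ne0$ with $R_0^\top x=R_1^\top x=0$, which again implies $\mathbf 1^\top x=0$. Use (A.3) and keep $\alpha_0$. The data are unchanged, and $\tau$ changes by
$$
-\epsilon\{P(T=0)\,x^\top\mu_1+P(T=1)\,x^\top\mu_0\}.
$$

If $L<2J$, the vector $(0,p)$ lies outside the column space of $\alpha$ for almost every $\alpha$. To see this, note that the minors of order $L+1$ of $\alpha$ augmented by $(0,p)$ are homogeneous polynomials in $\alpha$. Fix a positive vector of row sums. It determines $(0,p)$ and is not proportional to it, and the first $L-1$ columns can be chosen to extend these two vectors to an independent set. Hence some minor is a nonzero polynomial.

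Separation of arm 1 therefore fails almost everywhere. Apply the construction of Appendix A.2 with any nonzero $x(U)$ of mean zero. By (A.2), the derivative of $\tau$ at $\epsilon=0$ is
$$
-\mathbb E[c_1]\,\mathbb E[x\mu_1]+\mathbb E[c_0]\,\mathbb E[x\mu_0].
$$

In all three cases, $x$ and $(c_0,c_1)$ can be chosen measurably without reference to $Q_1$. The derivative of $\tau$ is then a nonconstant affine function of $\mu_1$. Since $K_Y\ge2$, it is nonzero for almost every $Q_1$, and Fubini's theorem gives the claim.

*Without Assumption 2.3.* Use (A.3) for the variables of arm 1, with any fixed $x$, and keep the distribution of $(U(1),S(1),M)$. Keep the joint distribution of $T$ and the variables of arm 0. The two arms imply the same distribution of $(T,M)$, so they can be joined by making them independent given $(T,M)$. Assumptions 2.1 and 2.2 hold and the data are unchanged. The effect changes by $-\epsilon x^\top\mu_1$, which is nonzero almost everywhere. $\square$

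### A.5 Verification of Example 2.1

(a) Assumptions 2.1–2.3 hold with $U(t)=U_1$ and $V$ the rank of $U_1+U_2$. Finitely many distinct translates of a probability distribution are linearly independent, because its characteristic function is nonzero near the origin. This gives Assumption 2.4.

If $\mathbb E[c_T(U)\mid V]=0$ and $c=c_1-c_0$, then for almost every $m$,
$$
\sum_{u=-1}^{1}\mathbf 1\{|m-u|\le1\}\bigl[c_0(u)+c(u)\{0.5+0.25u+\gamma(m-u)\}\bigr]=0 .
$$
On $(-2,-1)$ only $u=-1$ contributes, so $c(-1)=c_0(-1)=0$. The intervals $(-1,0)$ and $(1,2)$ then give the same conclusion for $u=0$ and $u=1$. Thus $V$ is jointly complete, and Theorem 2.1(3) applies.

(b) Suppose that $\mathbb E[c_T(U)\mid X]=0$. Put $c=c_1-c_0$, $\lambda=1/(\gamma\sigma^2)$, and $\nu(du)=e^{-u^2/(2\sigma^2)}P_U(du)$. Bayes' rule and continuity give, for every real $z$,
$$
H(z):=\int e^{\lambda uz}\Lambda(a(u)+z)\,c(u)\,\nu(du)=-\int e^{\lambda uz}c_0(u)\,\nu(du). \tag{A.4}
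$$
The right side is entire. The function $\Lambda$ has simple poles of residue one at the points $z_0$ with $e^{z_0}=-1$. Hence $H$ is analytic off the horizontal segments $z_0-[\inf a,\sup a]$. Their complement is connected, so (A.4) holds throughout it.

For a polynomial $q$, integrate $q(z_0-z)H(z)$ around one segment. Cauchy's theorem, Fubini's theorem, and the residue theorem give
$$
\int q(a(u))\,e^{\lambda u(z_0-a(u))}c(u)\,\nu(du)=0 .
$$
By the Weierstrass theorem, the image under $a$ of the complex measure $e^{\lambda u(z_0-a(u))}c(u)\,\nu(du)$ is zero. Since $a$ is strictly monotone, $c=0$. Then (A.4) shows that all moments of $c_0\,\nu$ vanish, so $c_0=0$.

When the conditional means are affine and nonconstant, $g$ and $h$ can be taken affine in $S$ and $Y$.

(c) Exchangeability of the errors gives $\mathbb E[\omega\mid U]=1$. Since $\mathbb E[\varepsilon_1(\varepsilon_1-\varepsilon_2)]=\sigma^2$ and $\mathbb E[\varepsilon_1(\varepsilon_1^2-\varepsilon_2^2)]=0$, we have $\gamma\,\mathbb E[\varepsilon_1\omega\mid U]=1-\alpha-\beta U$. Hence $\mathbb E[T\omega\mid U]=1$. This proves (A.1), which implies (2.2). $\square$

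## Appendix B. Proofs for Section 3

### B.1 Assumption 3.2 for a finitely valued characteristic

By the proof of Theorem 2.1(3), $R$ and $Q_{1-t}$ map onto the $J$-dimensional space of functions of $U$. Choose $d$ and $b_t$ whose images are bases of this space. Then $g_t$ and $h_t$ exist.

Suppose that $(\gamma,\eta)$ lies in the null space of $G_t$ for monomials of every degree. Put $c_t=R(d^\top\gamma)$ and $c_{1-t}=c_t-Q_{1-t}(b_t^\top\eta)$. By (2.1) and the density of polynomials, $\mathbb E[c_T(U)\mid V]=0$. Joint completeness gives $\gamma=\eta=0$. The null spaces are finite dimensional and decrease with the degree, so they are zero from some degree on. $\square$

### B.2 Proof of Theorem 3.1

We first account for the estimated ranks. Let $A$ be a square-integrable function of an observation from one of the samples, and let $n$ be the size of that sample. Let $\phi$ be twice continuously differentiable. Since $\|\widehat F_j-F_j\|_\infty=O_p(N^{-1/2})$, Taylor's theorem gives

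$$
\begin{aligned}
&\frac1n\sum_l\{\phi(\widehat V_l)-\phi(V_l)\}A_l\\
&\quad=\sum_{j=0}^1\frac1{\widehat e_j\,n\,n_E}\sum_{l,i}\mathbf 1\{T_l=T_i=j\}\,\phi'(V_l)A_l\,(\mathbf 1\{V_i\le V_l\}-V_l)+O_p(N^{-1}),
\end{aligned}
$$

where $i$ runs over the experiment. Each summand is square integrable and, for distinct observations, has mean zero given observation $l$. When the two indices run over the same sample, the diagonal contributes $O_p(N^{-1})$.

By the projection theorems for one- and two-sample U-statistics (van der Vaart, 1998, Chapter 12), such a double average differs from its projection on sums of functions of single observations by $o_p(N^{-1/2})$. The display therefore equals

$$
\widehat{\mathbb E}_E[k_{\phi,A}(T,V)]+o_p(N^{-1/2}), \tag{B.1}
$$

where $k_{\phi,A}(j,v)$ is $e_j^{-1}$ times the mean of $\mathbf 1\{T=j\}\phi'(V)A(\mathbf 1\{v\le V\}-V)$ in the population of $A$. This function has mean zero in the experiment.

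It follows that $\widehat G_t\to_pG_t$. Because $q_t=G_t\beta_t$, it also follows that
$$
\widehat q_t-\widehat G_t\beta_t=\widehat{\mathbb E}[\varphi(\widehat V)\widetilde Y_t]-\widehat{\mathbb E}_E[\varphi(\widehat V)g_t]=O_p(N^{-1/2}).
$$
With probability approaching one, $\widehat\beta_t-\beta_t=(\widehat G_t^\top\widehat G_t)^{-1}\widehat G_t^\top(\widehat q_t-\widehat G_t\beta_t)$. Therefore

$$
\begin{aligned}
\widehat{\mathbb E}_E[d]^\top\widehat\gamma_t
&=\widehat{\mathbb E}_E[g_t]+\widehat{\mathbb E}[w_t(\widehat V)\widetilde Y_t]-\widehat{\mathbb E}_E[w_t(\widehat V)g_t]+o_p(N^{-1/2})\\
&=\widehat{\mathbb E}[\psi_{O,t}]+\widehat{\mathbb E}_E[\psi_{E,t}]+o_p(N^{-1/2}),
\end{aligned}
$$

where the second line uses (B.1). The population means of the two terms sum to $\theta_t$. The central limit theorem for the two independent samples gives the stated limit.

For the variance estimator, all estimated coefficients converge in probability, and $\widehat V-V\to_p0$ uniformly over the observations. The Glivenko–Cantelli theorem for half-lines with an integrable weight, together with the continuity of the distribution of $V$, shows that the sample analogue of $k_t$ converges uniformly to the continuous function $k_t$. The sample mean of the squared difference between each estimated $\psi$ and the true one thus tends to zero in probability. The law of large numbers completes the proof. $\square$

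## Appendix C. Proof of Theorem 4.1

(1) Take a structure in the model that generates the data, and let $\gamma^\pi,\gamma^\nu$ be the two functions in Assumption 4.2. By Assumptions 2.2 and 4.1,
$$
\mathbb E[\gamma^\pi(S(t))\mid M(t)]=P(T=t\mid M(t)),\qquad
\mathbb E[\gamma^\nu(S(t))\mid M(t)]=\mathbb E[\mathbf 1\{T=t\}Y\mid M(t)].
$$
The right sides are the densities of $P(T=t,M\in\cdot)$ and $\mathbb E[Y\mathbf 1\{T=t,M\in\cdot\}]$ with respect to the distribution of $M$ in experimental arm $t$. They are therefore determined by the data.

The functions $\widetilde\pi_t$ and $\widetilde\pi_t\widetilde\mu_t$ solve the same equations. Completeness gives $\gamma^\pi=\widetilde\pi_t$ and $\gamma^\nu=\widetilde\pi_t\widetilde\mu_t$. For $Z=(U(t),M(t))$, Assumption 2.2(2) now shows that the ratio in (4.1) is $\mu_t(U(t))$. Hence $\theta_t=\theta_t(Z)$.

Conversely, take a refinement $Z$ and set $U(t)=Z$. Let $\widetilde Q_t(s)$ be the conditional outcome distribution in the structure of Assumption 4.3. Given $(S,M,Z)$, draw $\mathbf 1\{T=t\}$ and $Y(t)$ independently, with success probability and distribution
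$$
\pi_Z=\mathbb E_t[\widetilde\pi_t(S)\mid Z],\qquad Q_Z=\mathbb E_t[\widetilde\pi_t(S)\widetilde Q_t(S)\mid Z]/\pi_Z .
$$
Assumptions 2.2, 4.1, and 4.2 hold for arm $t$, because $M$ is a function of $Z$ and $\widetilde\pi_t$ is bounded away from zero. Since
$$
\mathbb E_t[\pi_ZQ_Z\mid M]=\mathbb E_t[\widetilde\pi_t(S)\widetilde Q_t(S)\mid M],
$$
the observational data for arm $t$ are reproduced. The mean of $Y(t)$ is $\theta_t(Z)$.

Any two such constructions for the two arms give $T$ its observed distribution. They can therefore be joined by making them independent given $T$. This proves the statements about the identified sets. Choosing between two refinements by an independent coin, and including the coin in $Z$, averages their values. Hence $\Theta_t$ is an interval.

(2) Condition on $M$ under the starred distribution. Let $A$ and $B$ be $\widetilde\mu_t(S)$ and $W$ centered at their conditional means, and let $\Pi$ be conditional expectation given $Z$. By (4.2),
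$$
\theta_t(Z)-\theta_t^M=P(T=t)\,\mathbb E_t^*\langle\Pi A,B\rangle,\qquad
\theta_t^S-\theta_t^M=P(T=t)\,\mathbb E_t^*\langle A,B\rangle,
$$
where the inner products are conditional on $M$. The map $2\Pi-I$ is an isometry, so
$$
\bigl|\langle\Pi A,B\rangle-\tfrac12\langle A,B\rangle\bigr|=\tfrac12\bigl|\langle(2\Pi-I)A,B\rangle\bigr|\le\tfrac12\|A\|\,\|B\| .
$$
This is Buzano's inequality, and averaging over $M$ gives the bound.

If $S$ is binary, $|\langle A,B\rangle|=\|A\|\,\|B\|$, and $\langle A,B\rangle$ does not change sign with $M$. The bound then equals $|\theta_t^S-\theta_t^M|/2$, and part (1) gives the segment.

(3) By (4.2),
$$
\theta_t^S-\theta_t(Z)=P(T=t)\,\mathbb E_t^*\bigl[\operatorname{Cov}^*(\widetilde\mu_t(S),W\mid Z)\bigr]. \tag{C.1}
$$
The starred and unstarred distributions have the same null sets. Under (4.3), no two points in the support of $(\widetilde\mu_t(S),W)$ given $M$ are strictly ordered in the same direction in both coordinates. The distribution given $Z$ is carried by this support, so the covariance in (C.1) is nonpositive. Thus $\theta_t(Z)\ge\theta_t^S$.

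If (4.3) fails, draw $S'$ from the starred distribution of $S$ given $M$. Let $Z$ report $M$ and the unordered pair $\{S,S'\}$ when this pair violates the inequality in (4.3), and let it report $(M,S,S')$ otherwise. Given an unordered pair, the two orders are equally likely under the starred distribution. The conditional covariance is then
$$
\tfrac14\{\widetilde\mu_t(S)-\widetilde\mu_t(S')\}\{1/\widetilde\pi_t(S)-1/\widetilde\pi_t(S')\}>0,
$$
and otherwise it is zero. Hence $\theta_t(Z)<\theta_t^S$.

Finally, every structure in the model satisfies
$$
\theta_t^M-\theta_t=\mathbb E\!\left[\frac{\operatorname{Cov}(\pi_t(U(t)),\mu_t(U(t))\mid M(t))}{P(T=t\mid M(t))}\right],
$$
so the covariance restriction gives $\theta_t\le\theta_t^M$. The restriction holds for $Z=M$, and under (4.3) it holds for $Z=(S,M)$. If a coin chooses between these refinements, the covariance is affine in the probability of heads, because the conditional means of $\pi_t$ and $\pi_t\mu_t$ given $M(t)$ are fixed by the data. Every point of $[\theta_t^S,\theta_t^M]$ is therefore attained under the restriction. Replacing $Y$ by $-Y$ gives the reversed statements. $\square$
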